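# Uncoded Sensors Reach the Shannon Limit for Estimation in Probability of Almost Every Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Mo and Sinopoli show that a non-degenerate linear system can send raw measurements over an erasure channel and still tolerate the largest possible loss rate. Their packets carry real numbers. This paper asks whether raw measurements remain optimal over a memoryless channel with finite alphabets. Each sensor applies a fixed periodic quantizer to its current sample. There is no encoder memory, feedback, control input or shared randomness.

We find the critical value for almost every unstable pair $(A,C)$, assuming Gaussian noise, a nonsingular initial covariance, and one sensor whose quantizer is asymmetric and whose letters the channel distinguishes. Let $h=\sum_{|\lambda_i|>1}\log|\lambda_i|$, and let $I$ be the mutual information across the channel when the samples are independent and uniform over one period. If $I>h$ and the period is large, the estimation error can be kept bounded in probability. If $I<h$, it cannot. For independent links, suitable quantizers make $I$ the sum of the Shannon capacities, which no code can improve. For one $M$-level sensor and an erasure channel, with $M\ge3$ and $\log M>h$, the critical arrival probability is $h/\log M$. Systems with algebraic unstable eigenvalues miss this value when $M$ and the period are large. Mean-square boundedness and the case $I=h$ are not treated.

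## I. Introduction

The nodes of a wireless sensor network are cheap, and the simplest thing a node can do is to transmit its current reading and forget it. How much is lost by not coding? Sinopoli et al. [2] studied real-valued measurements sent over a Bernoulli erasure channel and proved that mean-square boundedness has a critical arrival probability. Mo and Sinopoli [1] showed that for non-degenerate diagonalizable systems it equals $1-|\lambda_1|^{-2}$, where $\lambda_1$ is the dominant unstable eigenvalue. No encoder can lower this value. They also found that for degenerate second order systems the answer depends on whether the angle between the eigenvalues is a rational multiple of $\pi$. Park and Sahai [3] completed the computation for general systems, and Marelli et al. [4] treated more general loss processes. In all of this work the channel has infinite capacity.

A second body of work concerns finite capacity. There the capacity must be at least $h$, and suitable encoders approach this bound [5]–[7]. The closest result to ours is due to Sahai and Mitter [8, Section V], who observed that the memory of the plant can replace the memory of a code. For a scalar plant with bounded noise they obtain a finite moment whenever the capacity exceeds $h$. Their sensor is memoryless, but its bin labels are random, time-varying and shared with the receiver. Sukhavasi and Hassibi [9] use a periodic quantizer followed by a random linear tree code. Periodic converters are studied in signal processing [10], and expanding maps have been proposed as analog codes [11] and as candidate tree codes [12].

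We show that for almost every system no code is needed. The unstable trajectories, reduced modulo one, already achieve capacity. This holds for every order and every number of sensors, and the quantizers depend on the system only through their scale. As in [1], there are exceptions of an arithmetic nature.

The proof borrows ideas from fractal geometry. Condition (N2) below is verified by the Erdős–Kahane argument [13], [14], of which [15] gives a multidimensional version. Condition (N1) is a form of Hochman's exponential separation [16]. The use of repeated convolution and the central limit theorem also comes from [16], and a related flattening theorem appears in [18]. Passing through $L^q$ norms with $q\to\infty$ follows Shmerkin [17]. We need a statement on the torus for a general expanding matrix, and we prove it directly.

Section II formulates the problem and Section III states the results. They are proved in Sections IV, V and VI, and Section VII concludes.

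## II. Problem Formulation

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k=(y_k^1,\dots,y_k^m)\in\mathbb R^m$. The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_0,\Sigma_w,\Sigma_v$.

Let $\mathbb T=\mathbb R/\mathbb Z$. Sensor $i$ has a step function $\phi_i$ on $\mathbb T$, constant on each of finitely many half-open arcs. It transmits
$$s_k^i=\phi_i(y_k^i/\Delta),$$
where $\Delta>0$ is the period. We abbreviate this as $s_k=\phi(y_k/\Delta)$. The basic example is the *$M$-level wrapping quantizer* $\theta\mapsto\lfloor M\theta\rfloor \bmod M$, a converter that keeps only its low-order digits.

The symbol $s_k$ enters a memoryless channel $W(z|s)$ with a finite output alphabet, whose noise is independent of the plant. The channel may consist of $m$ independent links or be a shared medium. The estimator knows the model and forms $\hat x_k$ from the outputs $z_0,\dots,z_{k-1}$. The error is *bounded in probability* if $\sup_kP(|x_k-\hat x_k|>t)\to0$ as $t\to\infty$.

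Let $\lambda_i$ be the eigenvalues of $A$, let $U$ be uniform on $\mathbb T^m$, and let $Z$ be the output for the input $\phi(U)$. With natural logarithms, put
$$h=\sum_{|\lambda_i|>1}\log|\lambda_i|,\qquad I=I(\phi(U);Z).$$

We use the following hypotheses.

- **(H1)** $A$ has no eigenvalue on the unit circle and at least one outside it.
- **(H2)** $\Sigma_0>0$.
- **(H3)** The identity is the only map $\theta\mapsto\pm\theta+a$ of $\mathbb T$ that preserves $\phi_1$ almost everywhere. Moreover, $W(\cdot|s)\ne W(\cdot|s')$ whenever $s^1\ne s'^1$.

Some asymmetry is needed, since even quantizers cannot tell $x_k$ from $-x_k$.

Under (H1), choose coordinates in which $A=\mathrm{diag}(A_u,A_s)$ and $C=[C_u,C_s]$, with $A_u$ the unstable part. As in [1, Section V-A], the process noise can be treated as colored measurement noise. Put
$$\xi=\Delta^{-1}\Big(x_0^u+\sum_{j\ge0}A_u^{-j-1}w_j^u\Big).$$
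Then
$$x_k^u=\Delta A_u^k\xi-\sum_{j\ge k}A_u^{k-j-1}w_j^u,\qquad y_k=\Delta C_uA_u^k\xi+e_k. \tag{2}$$
By (H2), $\xi$ is a nonsingular Gaussian vector. The centered Gaussian sequence $e_k$ is formed from independent vectors with exponentially decaying weights. Hence the covariance of any finite stretch of it is at most $\bar\sigma^2$ times the identity, with $\bar\sigma>0$ independent of $\Delta$. The stable state and the sum in (2) have bounded covariances. So the task is to estimate $A_u^k\xi$.

## III. Main Result

Write $\|t\|$ for the distance from a real number $t$ to $\mathbb Z$, and $C_u^1$ for the first row of $C_u$.

**Definition 1.** A pair $(A,C)$ satisfying (H1) is *arithmetically non-degenerate* if the following two conditions hold.

- **(N1)** For every $H\in\mathbb N$ and $\varepsilon>0$ there is $K$ with this property. For all large $T$ and all $|x|\ge e^{KT}$, at most $e^{\varepsilon T}$ tuples $(P_0,\dots,P_{T-1})$ of row vectors in $\{-H,\dots,H\}^m$ satisfy $\big|\sum_kP_kC_uA_u^kx\big|\le1$.
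- **(N2)** There are $\rho,\delta>0$ with this property. For every $a>0$, all large $T$ and all $T^{-a}\le|x|\le T^a$, we have $\|C_u^1A_u^kx\|\ge\rho$ for at least $\delta T$ indices $0\le k<T$.

The first condition says that outputs obey few approximate integer relations. The second says that distinct trajectories often differ modulo one. Neither depends on the coordinates or the norm.

**Theorem 1.** *Lebesgue-almost every pair $(A,C)$ satisfying (H1) is arithmetically non-degenerate. If $m=1$, then for almost every $A$ satisfying (H1) this holds for every $C$ that makes the pair detectable.*

**Theorem 2.** *Assume (H1)–(H3), and let $(A,C)$ be arithmetically non-degenerate.*

*(a) If $I>h$, there is $\Delta_0$ such that for every $\Delta\ge\Delta_0$ some estimator and some constants $c,\alpha>0$ satisfy*
$$\sup_kP(|x_k-\hat x_k|>t)\le c\,t^{-\alpha}\qquad\text{for all }t>0.$$

*(b) If $I<h$, then for no $\Delta$ and no estimator is the error bounded in probability.*

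**Corollary 1.** *Let the channel consist of $m$ independent links with Shannon capacities $\mathcal C_1,\dots,\mathcal C_m$, and assume (H1) and (H2). There are step functions $\phi_i$, depending only on the links, such that for almost every $(A,C)$ with $h<\sum_i\mathcal C_i$ the error can be kept bounded in probability for all large $\Delta$. If $h>\sum_i\mathcal C_i$, no scheme achieves this, even with cooperating encoders that have memory and feedback.*

**Corollary 2.** *Assume (H1), (H2) and arithmetic non-degeneracy. Let sensor $i$ use the $M_i$-level wrapping quantizer over an independent Bernoulli erasure link with arrival probability $p_i$, where $M_1\ge3$ and $p_1>0$. Then Theorem 2 holds with $I=\sum_ip_i\log M_i$. In particular, for one sensor with $\log M>h$ the critical value is*
$$p_c=\frac{1}{\log M}\sum_{|\lambda_i|>1}\log|\lambda_i|.$$

Boundedness in probability cannot be replaced here by mean-square boundedness. For one sensor and $\Sigma_w>0$, the latter requires $p\ge1-|\lambda_1|^{-2}$ however large $M$ is [2].

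The exceptional set in Theorem 1 cannot be removed.

**Theorem 3.** *Let $m=1$ and assume (H1) and (H2).*

*(a) Suppose $P(A_u)=0$ for a nonzero integer polynomial $P(t)=\sum_{j=0}^lP_jt^j$, and let $M\ge8\sum_j|P_j|$. For all large $\Delta$, the $M$-level wrapping quantizer over an erasure channel allows an error bounded in probability only if*
$$p\log M\ge h+\frac{p^{l+1}}{8(l+1)}.$$

*(b) Let $n=1$, $C=1$ and $\Sigma_v>0$. Let $A$ be a Pisot number, that is, an algebraic integer greater than $1$ whose other conjugates lie inside the unit circle. Then no choice of $\phi$, $W$, $\Delta$ and estimator gives an error bounded in probability.*

## IV. Almost Every System Is Non-degenerate

*Proof of Theorem 1.* Near a pair in block diagonal form, the unstable subspace is the graph of an analytic function of $A$. So $(A_u,C_u)$ can be chosen to depend analytically on $(A,C)$. Varying the unstable block and $C$ shows that this map is locally a submersion, so it pulls null sets back to null sets. We may therefore assume $A=A_u$.

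*Condition (N1).* Fix $H$, $\varepsilon$, a compact set $\mathcal K$ of such pairs, and an integer $w$ with $mn\log(2H+1)<\varepsilon w$. Consider arrays $f=(f_{i,k})_{1\le i\le n,\,k\ge0}$ of row vectors in $\{-2H,\dots,2H\}^m$. Let $\mathcal F$ be the set of those for which the $n$ numbers $\min\{k:f_{i,k}\ne0\}$ are distinct and less than $w$. It is compact in the product topology. Let $D_f(A,C)$ be the determinant of the matrix whose $i$th row is $\sum_kf_{i,k}CA^{-k}$.

As a function of $(A^{-1},C)$, $D_f$ is holomorphic on the connected set of complex pairs whose first matrix has spectral radius below one. It is not identically zero. To see this, take $A^{-1}=\mathrm{diag}(\mu_j)$ and let every column of $C$ equal one vector $u$ with rationally independent entries. Then $D_f=\det[F_i(\mu_j)]$, where $F_i(\mu)=\sum_k(f_{i,k}u)\mu^k$. These functions vanish to distinct orders at $0$, so they are linearly independent, and the determinant is nonzero for some $\mu_j$.

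Consequently, at each real point some directional derivative of $D_f$, possibly of order zero, is nonzero. It stays away from zero for all nearby $(f,A,C)$. Recall that if $|F^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\{|F|\le t\}$ has length at most $c_jt^{1/j}$ there [19]. By Fubini's theorem and compactness of $\mathcal F\times\mathcal K$, there are $c,\alpha>0$ with
$$\mathrm{vol}\{(A,C)\in\mathcal K:|D_f|\le t\}\le ct^\alpha\qquad(f\in\mathcal F,\ 0<t\le1). \tag{3}$$

Suppose that for some $|x|\ge e^{KT}$ the set $\mathcal S$ of tuples in (N1) has more than $e^{\varepsilon T}$ elements. Let $E$ be the set of last nonzero indices of differences of distinct elements of $\mathcal S$. An element of $\mathcal S$ is determined by its entries on $E$, so $|\mathcal S|\le(2H+1)^{m|E|}$. For large $T$ this gives $|E|>n\lceil T/w\rceil$. Hence $n$ elements of $E$ lie among $w$ consecutive indices. Let $l$ be the largest of them.

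Reading the corresponding $n$ differences backwards from $l$ gives an $f\in\mathcal F$ with
$$\Big|\sum_kf_{i,k}CA^{-k}(A^lx)\Big|\le2\quad\text{for all }i.$$
The rows are uniformly bounded and $|A^lx|\ge c\,e^{KT}$, so $|D_f|=O(e^{-KT})$. At most $(4H+1)^{mnT}$ arrays arise in this way. For large $K$, (3) and the Borel–Cantelli lemma give (N1) almost everywhere in $\mathcal K$. Countably many choices of $H,\varepsilon,\mathcal K$ suffice.

*Condition (N2).* For almost every pair, $(A,C^1)$ is observable. Then $d_k=C^1A^kx$ solves the recurrence given by the characteristic polynomial $\chi$ of $A$, and $|d|:=\max_{k<n}|d_k|$ is comparable to $|x|$. The map $A\mapsto\chi$ is a submersion almost everywhere. So it suffices to treat almost every $\chi$ in a compact set $\mathcal K$ of real monic polynomials with all roots outside the unit circle.

Let $\Gamma$ bound the sum of the absolute coefficients of $\chi\chi'$ for $\chi,\chi'\in\mathcal K$, and set $\rho=1/(4\Gamma+4)$. Call $(\chi,d)$ *bad* if $\big|\log|d|\big|\le\sqrt T$ and the set $E=\{k<T:\|d_k\|\ge\rho\}$ has fewer than $\delta T$ elements. Let $N_k$ be an integer nearest to $d_k$. We count the sequences $(N_k)_{k<T}$ that come from bad pairs.

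There are $e^{O(\sqrt T)}$ choices for the first $2n$ terms. Suppose two bad pairs share $E$ and $N_0,\dots,N_{k-1}$, where $k\ge2n$. Their difference solves the recurrence of $\chi\chi'$, so
$$|d_k-d_k'|\le\Gamma\max_{1\le i\le2n}|d_{k-i}-d_{k-i}'|.$$
Thus $|N_k-N_k'|\le\Gamma+1$ always. If $[k-2n,k]$ misses $E$, then $|N_k-N_k'|\le2\Gamma\rho+2\rho<1$. The number of sequences is therefore at most
$$e^{O(\sqrt T)}(\Gamma+2)^{(2n+1)\delta T}\sum_{i<\delta T}\binom Ti. \tag{4}$$

Uniformly on $\mathcal K$, solutions grow at least at some rate $\varrho>1$. So for large $T$ one of $N_{T-1-n},\dots,N_{T-2}$ has modulus at least $c\varrho^Te^{-\sqrt T}$. The relation
$$N_{T-1}+\sum_{i<n}\chi_iN_{T-1-n+i}=O(1)$$
then confines $\chi$ to a slab of width $O(\varrho^{-T}e^{\sqrt T})$. For small $\delta$ and large $T$, (4) is at most $\varrho^{T/2}$. The Borel–Cantelli lemma gives (N2).

Finally, observable single-output pairs with the same characteristic polynomial are similar. With Fubini's theorem this gives the statement for $m=1$. ∎

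## V. Critical Value for Non-degenerate Systems

Theorem 2 rests on two intermediate results, which we state first. In this section $A,C,n$ refer to the unstable part, which is arithmetically non-degenerate unless we say otherwise. Choose a Euclidean norm with $|A^{-1}x|\le r|x|$ for some $r<1$. Tori carry the maximum metric and the uniform probability measure. Balls have arbitrary centers, and $c$ denotes positive constants that may change from line to line.

For a block length $L$, put
$$\Lambda=A^L,\qquad Ox=(Cx,CAx,\dots,CA^{L-1}x)\in\mathbb T^{mL}.$$
Then $|\det\Lambda|=e^{hL}$. The map $\phi$ acts on blocks letter by letter.

**Theorem 4.** *Fix $L$ and a set $\mathcal G$ of strictly positive continuous functions on $\mathbb T^{mL}$, compact in the uniform norm. Uniformly in $g_i\in\mathcal G$ and $a_i\in\mathbb T^{mL}$,*
$$\int_{|x|\le1}\prod_{i<N}g_i(a_i+O\Lambda^ix)\,dx\le e^{o(N)}\prod_{i<N}\max\Big\{\int g_i,\ e^{-hL}\max g_i\Big\}.$$

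The first term in the maximum is what independent uniform blocks would give. The second is the contribution of a single trajectory. Translations of $x$ are absorbed by the $a_i$, so the bound holds on every ball whose radius is polynomial in $N$.

Call $x$ *$(\eta,T)$-regular* if
$$\Big|\frac1T\sum_{k<T}\psi(CA^kx)-\int\psi\Big|\le\eta$$
for every 1-Lipschitz function $\psi$ on $\mathbb T^m$.

**Corollary 3.** *Let $\psi$ be Riemann integrable on $\mathbb T^{mL}$ and let $\eta>0$. Uniformly over unit balls, the set where $N^{-1}\sum_{i<N}\psi(O\Lambda^ix)>\int\psi+\eta$ has volume exponentially small in $N$. The set of points that are not $(\eta,T)$-regular has volume exponentially small in $T$.*

Call a pair $(x,x')$ *$(\eta,T)$-admissible* if both points are $(\eta,T)$-regular and $1/2\le|x-x'|\le T^2$.

**Theorem 5.** *Let $\phi_1$ be as in (H3), and let $I'>h$ and $0<\beta<1$. There are $c_*,\eta_0>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $\kappa$ be a positive function of two input blocks of length $L$ such that, for all $s,s'$,*
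$$\kappa(s,s')\le\beta^{\#\{k\,:\,s_k^1\ne s_k'^1\}},\qquad\int\kappa(s,\phi(\theta))\,d\theta\le e^{-I'L}. \tag{5}$$
*Then for all large $T=NL$ and every unit ball $\mathcal B$,*
$$\iint\prod_{i<N}\kappa\big(\phi(O\Lambda^ix),\phi(O\Lambda^ix')\big)\,dx\,dx'\le e^{-(h+c_*)T},$$
*where the integral is over $(\eta_0,T)$-admissible pairs with $x\in\mathcal B$.*

### A. Proof of Theorem 4

The idea is as follows. If too many trajectories fit the functions $g_i$, they must branch at almost every scale. Sums of such trajectories are then nearly uniformly spread. By (N1) they are later nearly uniform on the torus, and so cannot keep fitting.

Divide each $g$ by $\max\{e^{hL}\int g,\max g\}$, so that
$$0<g\le1,\qquad\int g\le e^{-hL}. \tag{6}$$
For each $\varepsilon>0$, compactness gives finitely many trigonometric polynomials $g'$ satisfying (6) such that every $g$ is at most $e^\varepsilon g'$ for one of them. We may therefore assume that $\mathcal G$ is a finite set of trigonometric polynomials satisfying (6), of degree at most $H$ in each variable.

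For $\mathbf g=(g_i)_{i<N}$ and $a=(a_i)_{i<N}$, let $G_{\mathbf g,a}(x)$ be the integrand in Theorem 4. The functions $\log g$ are Lipschitz, so summing a geometric series gives
$$|\log G_{\mathbf g,a}(x)-\log G_{\mathbf g,a}(x')|\le c\,|\Lambda^N(x-x')|, \tag{7}$$
with $c$ independent of $N$.

For a subspace $V$, let $J_N(V)$ be the Jacobian of $\Lambda^N$ on $V$. All singular values of $\Lambda^N$ exceed one, so $J_N(V)\le e^{hLN}$. Define
$$Z_N(V,\mathbf g,a)=J_N(V)\int_Ve^{-|x|}G_{\mathbf g,a}(x)\,dx,$$
using counting measure if $V=0$. Let $Z_N^{(\nu)}$ be the supremum over $\mathbf g$, $a$ and $\dim V=\nu$, and let
$$\tau_\nu=\limsup_NN^{-1}\log Z_N^{(\nu)}\le hL.$$
Clearly $\tau_0\le0$. We must prove $\tau_n\le0$.

Write $\iota x=(O\Lambda^ix)_{i<N}\in\mathbb T^{mLN}$.

**Lemma 1.** *For every $\varepsilon>0$ there is $K\in\mathbb N$ such that the following holds for large $N$. Let $f\ge0$ be a trigonometric polynomial on $\mathbb T^{mLN}$ of degree at most $H$ in each variable. Then for every $b$ and every unit ball $\mathcal B$ of a nonzero subspace,*
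$$\int_{\mathcal B}f(b+\iota\Lambda^{KN}x)\,dx\le e^{\varepsilon N}\int f.$$

The next two lemmas concern a space $V$ of dimension $\nu\ge1$ with Euclidean norms $|\cdot|_j$, $j\ge0$, satisfying
$$2|x|_j\le|x|_{j+1}\le B|x|_j.$$
Let $\mathcal Q_j$ be a tiling of $V$ by unit cubes of $|\cdot|_j$. A *cell of level $j$* is a nonempty set $Q_0\cap\dots\cap Q_j$ with $Q_i\in\mathcal Q_i$.

Given a probability measure $\sigma$ on $V$, such a cell is *flat* if at least half of its mass lies within $|\cdot|_{j+1}$-distance $1$ of some affine hyperplane. We call $\sigma$ *$(\varepsilon,\gamma,J)$-spread* if, with probability at least $1-e^{-\gamma J}$, a point lies in a flat cell at no more than $\varepsilon J$ of the levels $j<J$.

**Lemma 2.** *Suppose $\tau_{\nu-1}\le0<\tau:=\tau_\nu$, and let $0<\varepsilon<1$. There are $\gamma>0$ and $R\in\mathbb N$ with $r^{LR}\le1/2$ such that the following holds for large $J$ and $S=JR$. If $\dim V=\nu$ and*
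$$Z_S(V,\mathbf g,a)\ge e^{(1-\varepsilon/8)\tau S}, \tag{8}$$
*then the probability measure $\sigma_a\propto e^{-|x|}G_{\mathbf g,a}(x)\,dx$ on $V$ is $(\varepsilon,\gamma,J)$-spread for the norms $|x|_j=|\Lambda^{jR}x|$.*

**Lemma 3.** *Given $\nu,B,\varepsilon,\gamma$, there are $k\in\mathbb N$ and $\gamma'>0$ such that the following holds for large $J$. Let $\sigma$ be $(\varepsilon,\gamma,J)$-spread, and let $X=\sum_{i\le k}(X_i-X_{k+i})$, where $X_1,\dots,X_{2k}$ are independent with law $\sigma$. Let $\Phi>0$ have integral at most $1$ over every unit ball of $|\cdot|_0$, and let $\log\Phi$ be 1-Lipschitz for $|\cdot|_J$. Then*
$$P\big(\Phi(X)>B^{6\nu\varepsilon J}\big)\le e^{-\gamma'J}.$$

*Proof of Lemma 1.* Fix an integrable function $\psi\ge1_{[-1,1]}$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. Let $v$ be a unit vector of the subspace. For any $b'$, expand $f$ in
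$$\int\psi(t)f(b'+\iota\Lambda^{KN}tv)\,dt.$$
Only frequencies with $|\sum_kP_kCA^k\Lambda^{KN}v|\le1$ contribute, and each contributes at most $\int\psi\int f$. Since $|\Lambda^{KN}v|\ge r^{-KLN}$, condition (N1) with $T=LN$ bounds their number by $e^{\varepsilon N/2}$ when $K$ is large. Now cut $\mathcal B$ into segments parallel to $v$. ∎

*Proof of Lemma 2.* Give a cube $Q'\in\mathcal Q_{j+1}$ the weight
$$\omega(Q')=\sup_{x\in Q'}\prod_{jR\le i<(j+1)R}g_i(a_i+O\Lambda^ix).$$
Fix $Q\in\mathcal Q_j$ and an affine subspace $\Pi\subset V$ of dimension $\nu'$. We claim that
$$\sum\omega(Q')\le c_0Z_R^{(\nu')}, \tag{9}$$
where the sum is over the cubes that meet $Q$ and lie within $|\cdot|_{j+1}$-distance $1$ of $\Pi$. The constant $c_0$ is independent of $R$.

Indeed, next to each such cube choose a unit $|\cdot|_{j+1}$-ball of $\Pi$. By (7), the product is at least $c\,\omega(Q')$ on that ball. The balls have bounded overlap, and they lie within bounded $|\cdot|_j$-distance of one point $x_*\in\Pi$. Absorb the translation by $x_*$ into the shifts. The sum is then at most a constant times an integral $Z_R$ over the subspace $\Lambda^{jR}(\Pi-x_*)$. This proves (9).

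Choose $R$ so large that $r^{LR}\le1/2$ and
$$2c_0Z_R^{(\nu)}\le e^{(1+\varepsilon/16)\tau R},\qquad2c_0Z_R^{(\nu-1)}\le e^{\varepsilon\tau R/16}.$$
Fix a witnessing hyperplane for each flat cell. Say that $x$ is *trapped* at level $j$ if its level $j$ cell is flat and its cube in $\mathcal Q_{j+1}$ lies within distance $1$ of that hyperplane.

A cell $Q_0\cap\dots\cap Q_J$ contributes at most $\big(\sup_{Q_0}e^{-|x|}\big)\prod_{j\ge1}\omega(Q_j)$ to $Z_S$. Prescribe the set of trapped levels and sum over $Q_J,\dots,Q_0$ in this order. Use (9) with the hyperplane at trapped levels and with $\Pi=V$ at the others. There are $2^J$ sets of levels. So the points trapped at least $\varepsilon J/4$ times contribute at most
$$c\,e^{(1-\varepsilon/4+\varepsilon/16)\tau S}.$$
By (8), their probability is at most $c\,e^{-\varepsilon\tau S/16}$.

In a flat cell, trapping has conditional probability at least $1/2$. By Azuma's inequality, the probability of more than $\varepsilon J$ flat levels together with fewer than $\varepsilon J/4$ trapped levels is at most $e^{-\varepsilon^2J/32}$. ∎

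*Proof of Lemma 3.* Put $|x|_j'=|x|_j/\sqrt k$. Let $\pi_j$ be the probability density proportional to $e^{-|x|_j'}$, and let $\Phi_j=\pi_j*\Phi$. Then $\log\Phi_j$ is 1-Lipschitz for $|\cdot|_j'$, and
$$\Phi_0\le c(\nu,k),\qquad\Phi_{j+1}\le B^\nu\Phi_j,\qquad\Phi_J\ge(1+\sqrt k)^{-\nu}\Phi. \tag{10}$$

For $l\ge1$ put $F_j=\log(\Phi_{j+l}/\Phi_j)$. This function is at most $\nu l\log B$, and it is $(1+B^l)$-Lipschitz for $|\cdot|_j'$. Also
$$\pi_j*\pi_{j+l}\le\pi_j\int\pi_{j+l}(x)e^{|x|_j'}\,dx\le2^\nu\pi_j,$$
so $\pi_j*\Phi_{j+l}\le2^\nu\Phi_j$. It follows that the mean of $e^{F_j}$ over any unit ball of $|\cdot|_j'$ is bounded in terms of $\nu$ alone.

Let $\mathcal H_j$ be the $\sigma$-field generated by the level $j$ cells of $X_1,\dots,X_{2k}$. Call $j$ *good* if at least $k$ of these cells are not flat. Given $\mathcal H_j$, the $X_i$ are independent, and each lies in a set of $|\cdot|_j$-diameter at most $\sqrt\nu$. In a cell that is not flat, half of the mass is at $|\cdot|_j$-distance more than $1/B$ from any given hyperplane. So at a good level the conditional covariance of $X$, measured in $|\cdot|_j'$, has all its eigenvalues in $[1/(2B^2),2\nu]$.

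Let $X'$ be a Gaussian vector with such a covariance and any mean. Summing over a cover by unit balls gives $Ee^{F_j(X')}\le c(\nu,B)$. By Markov's inequality we can fix $l$, independently of $k$, so that
$$P\big(F_j(X')>\varepsilon l\log B-2\big)\le\varepsilon/2.$$
The centered summands of $X$ have $|\cdot|_j'$-norm at most $\sqrt{\nu/k}$. By Lindeberg's central limit theorem, the bounded-Lipschitz distance between the conditional law of $X$ and the matching Gaussian law tends to zero uniformly as $k\to\infty$. Fix $k$ so large that at every good level
$$P\big(F_j(X)>\varepsilon l\log B-1\mid\mathcal H_j\big)\le\varepsilon.$$

Next fix $l'$ with $2\sqrt{k\nu}\,(1+B^l)2^{-l'}<1$. Then $F_j(X)$ oscillates by less than $1$ on each atom of $\mathcal H_{j+l'}$. Let $E_j$ be the event that $j$ is good and that $F_j(X)>\varepsilon l\log B$ somewhere on the current atom of $\mathcal H_{j+l'}$. Then $E_j\in\mathcal H_{j+l'}$ and $P(E_j\mid\mathcal H_j)\le\varepsilon$.

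Apply Azuma's inequality in each residue class modulo $l'$. Outside an event of exponentially small probability, at most $2\varepsilon J$ of the events $E_j$, $j<J$, occur. Outside another event of probability at most $2ke^{-\gamma J}$, at most $2\varepsilon J$ levels are not good. In the remaining case,
$$\sum_{j=0}^{J-l}F_j(X)\le(\varepsilon+4\nu\varepsilon)Jl\log B.$$
By telescoping and (10), the left side is at least $l\log\Phi(X)-O(1)$. So $\log\Phi(X)\le5\nu\varepsilon J\log B+O(1)$. ∎

*Proof of Theorem 4.* Suppose $\tau_{\nu-1}\le0<\tau:=\tau_\nu$ for some $\nu$. We derive a contradiction.

Let $\dim V=\nu$. Split $S+N$ blocks into data $(\mathbf g,a)$ of length $S$ and $(\mathbf g',b)$ of length $N$. Put $V'=\Lambda^SV$ and $f(b)=Z_N(V',\mathbf g',b)$. This is a positive trigonometric polynomial of degree at most $H$ in each variable, and $\int f\le c$ by (6). For $y\in V'$,
$$f(b+\iota y)=J_N(V')\int_{V'}e^{-|y'-y|}G_{\mathbf g',b}(y')\,dy'. \tag{11}$$

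By (7), the function $\omega(y)=e^{-|\Lambda^{-S}y|}G_{\mathbf g,a}(\Lambda^{-S}y)$ has a uniformly Lipschitz logarithm. Hence $\omega(y')\le c_1\int_{V'}\omega(y)e^{-|y'-y|}\,dy$. Together with (11) this gives
$$Z_{S+N}\big(V,\mathbf g\mathbf g',(a,b)\big)\le c_1Z_S(V,\mathbf g,a)\,(U_af)(b), \tag{12}$$
where
$$(U_af)(b)=\int f(b+\iota\Lambda^Sx)\,\sigma_a(dx).$$

For $q\ge2$, let $Y_N$ be the supremum over $V$ and $\mathbf g$ of the $L^q$ norm of $Z_N(V,\mathbf g,\cdot)$. By (12), $Y_{S+N}\le c_1Y_SY_N$. So $\tau(q)=\lim N^{-1}\log Y_N$ exists. Moving every coordinate of the shift by at most $1/q$ changes $\log Z_N$ by at most $cN/q$. Therefore
$$e^{-cN/q}q^{-mLN/q}Z_N^{(\nu)}\le Y_N\le Z_N^{(\nu)},$$
and $\tau(q)\to\tau$ as $q\to\infty$.

Choose the constants in the following order.

1. Take $K$ from Lemma 1, applied with $\tau/8$.
2. Take $\varepsilon\in(0,1)$ with $6\nu\varepsilon K\log\|\Lambda\|\le\tau/4$.
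3. Take $R,\gamma$ from Lemma 2, and $k,\gamma'$ from Lemma 3 with $B=\|\Lambda\|^R$.
4. Take $q$ with $\tau(q)>(1-\varepsilon/8)\tau$.

Let $N$ be a large multiple of $R$, and put $S=KN$ and $J=S/R$.

Suppose $a$ satisfies (8). By Lemma 1 and (11), the function $\Phi(x)=e^{-\tau N/4}f(b+\iota\Lambda^Sx)$ meets the conditions of Lemma 3 for every $b$. With $\Omega=\{f>e^{\tau N/2}\}$ we obtain
$$P(b+\iota\Lambda^SX\in\Omega)\le e^{-\gamma'J}\qquad\text{for all }b. \tag{13}$$

Put $F=f^{q/2}1_\Omega$. The operator $(U_a^*U_a)^k$ averages over the symmetric random shift $\iota\Lambda^SX$. We have
$$2F(b)F(b')\le F(b)^21_\Omega(b')+F(b')^21_\Omega(b).$$
So (13) gives $\langle(U_a^*U_a)^kF,F\rangle\le e^{-\gamma'J}\|F\|_2^2$. Apply Jensen's inequality to $U_a$, and then to the spectral measure of $U_a^*U_a$:
$$\|U_a(f1_\Omega)\|_q^q\le\|U_aF\|_2^2\le e^{-\gamma'J/k}\|F\|_2^2\le e^{-\gamma'J/k}Y_N^q.$$
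Hence $\|U_af\|_q\le e^{\tau N/2}+e^{-\gamma'J/(kq)}Y_N$.

Now take $L^q$ norms in (12), treating separately those $a$ that violate (8):
$$Y_{S+N}\le c_1\Big(e^{(1-\varepsilon/8)\tau S}Y_N+e^{\tau N/2}Y_S+e^{-\gamma'J/(kq)}Y_SY_N\Big).$$
As $N\to\infty$, the left side has exponential rate $(K+1)\tau(q)$. Each term on the right has a strictly smaller rate. This contradiction proves $\tau_n\le0$. ∎

*Proof of Corollary 3.* Majorize $\psi$ by a continuous function with almost the same integral, then center and rescale it. We may thus assume $\int\psi=0$ and $|\psi|\le1$. For $0<t\le\min\{\eta,hL\}$, Theorem 4 with $g=e^{t\psi}$ bounds the volume by $e^{(t^2/2-t\eta)N+o(N)}$. For regularity, apply this with $L=1$ to a finite net of the centered 1-Lipschitz functions. ∎

### B. Proof of Theorem 5

Let $\mathcal D\subset\mathbb T^2$ be the closure of $\{\phi_1(\theta)=\phi_1(\theta')\}$, and put
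$$b(\theta,\theta')=\beta^{\,\mathrm{dist}((\theta,\theta'),\mathcal D)}.$$
This continuous function takes values in $[\beta,1]$ and equals $1$ exactly on $\mathcal D$.

**Lemma 4.** *Let $\alpha,\alpha'$ be coprime nonzero integers. The closed curve $t\mapsto(\alpha t+a,\alpha't+a')$ lies in $\mathcal D$ only if it is the diagonal.*

*Proof of Lemma 4.* If it lies in $\mathcal D$, then $\phi_1(\alpha t+a)=\phi_1(\alpha't+a')$ for all but finitely many $t\in\mathbb T$. By (H3), $\phi_1$ is not constant, so counting jumps gives $|\alpha|=|\alpha'|$. Hence both equal $1$, and (H3) leaves only the diagonal. ∎

*Proof of Theorem 5.* Write $\Psi$ for the integrand, and put $\theta_k=C^1A^kx$ and $\theta_k'=C^1A^kx'$. By (5), $\Psi\le\prod_{k<T}b(\theta_k,\theta_k')$.

The function $\ell(d)=\int\log b(t,t+d)\,dt$ is continuous and nonpositive. By Lemma 4 it is negative for $d\ne0$. So (N2) gives a constant $c_2>0$ such that, for admissible pairs and large $T$,
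$$\sum_{k<T}\ell(\theta_k'-\theta_k)\le-3c_2T.$$
The Fourier coefficients of $\log b(\theta,\theta')-\ell(\theta'-\theta)$ vanish at all frequencies $(j,-j)$. By Fejér's theorem, this function is uniformly within $c_2$ of a trigonometric polynomial whose frequencies form a finite set $\mathcal J\subset\{j+j'\ne0\}$. Hence there is $\eta_1>0$ such that $\Psi\le e^{-c_2T}$ whenever
$$\Big|\sum_{k<T}e^{2\pi\sqrt{-1}\,(j\theta_k+j'\theta_k')}\Big|\le\eta_1T\qquad\text{for all }(j,j')\in\mathcal J. \tag{14}$$
Choose $\eta_0$ so small that regularity implies (14) for the frequencies with $jj'=0$. None of these constants depends on $L$ or $\kappa$.

*Pairs that satisfy (14).* Fix $t\in(0,1)$ with $(1-t)I'>h$. By (5) and Jensen's inequality, each function $\kappa(s,\phi(\cdot))^{1-t}$ has integral less than $e^{-hL}$. It therefore has a continuous majorant satisfying (6). For fixed $x$, Theorem 4 gives $\int\Psi^{1-t}\,dx'\le e^{-hT+o(T)}$. So these pairs contribute at most $e^{-(h+tc_2)T+o(T)}$.

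*Pairs that violate (14) at a given $(j,j')$.* Here $jj'\ne0$ and $j+j'\ne0$. Write $(j,j')=j_0(\alpha',-\alpha)$, where $\alpha\ne\alpha'$ are coprime and nonzero. Choose integers with $\alpha'\mu-\alpha\mu'=1$ and substitute
$$x=\alpha y+\mu u,\qquad x'=\alpha'y+\mu'u.$$
This preserves volume, and $y,u$ range within balls of radius $O(T^2)$. Since $u=\alpha'x-\alpha x'$, the violation implies
$$\sum_{k<T}\psi(C^1A^ku)>\eta_1T/2 \tag{15}$$
for one of the four functions $\psi(d)=\pm\cos2\pi j_0d,\ \pm\sin2\pi j_0d$.

Choose a continuous majorant $\tilde\kappa$ of $\kappa(\phi(\cdot),\phi(\cdot))$ with double integral at most $2e^{-I'L}$. Taking a minimum, we may assume that it is at most the product of the $L$ values of $b$ at the first sensor's coordinates. For $d\in\mathbb T^{mL}$, put
$$g_d(\theta)=\tilde\kappa(\alpha\theta+\mu d,\ \alpha'\theta+\mu'd),\qquad\bar\kappa(d)=\int g_d.$$
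Then $\int\bar\kappa\le2e^{-I'L}$. By Lemma 4 and compactness, the mean of $b$ along any closed curve of direction $(\alpha,\alpha')$ is at most $e^{-c_3}$, for some $c_3>0$. Hence $\bar\kappa\le e^{-c_3L}$.

The functions $g_d$ form a compact family, so Theorem 4 in the variable $y$ gives
$$\int\Psi\,dy\le e^{o(T)}\prod_{i<N}G(O\Lambda^iu),\qquad G=\max\{\bar\kappa,e^{-hL}\}.$$
Let $t=\min\{c_3,h,I'-h,\eta_1/2\}$ and $G'(d)=G(d)\exp\big(t\sum_{k<L}\psi(d_k^1)\big)$. Then $G'\le1$. Since $\int e^{t\psi}\le e^{t^2/2}$,
$$\int G'\le2e^{(t-I')L}+e^{(t^2/2-h)L}\le3e^{(t^2/2-h)L}.$$
Use (15), and apply Theorem 4 to $G'$ in the variable $u$. These pairs contribute at most
$$e^{o(T)}\,3^{T/L}\,e^{(t^2/2-t\eta_1/2-h)T}\le e^{o(T)}\,3^{T/L}\,e^{-(h+t\eta_1/4)T}.$$
Choose $L_0$ so that $3^{1/L_0}\le e^{t\eta_1/8}$ for each of the finitely many frequencies. Adding the contributions proves the theorem. ∎

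### C. Proof of Theorem 2 and Its Corollaries

*Proof of Theorem 2(a).*

**Step 1: a decoding cost.** Let $W'=(1-\zeta)W+\zeta/|\mathcal Z|$, where $\mathcal Z$ is the output alphabet. Put
$$\imath(s,z)=\log\frac{W'(z|s)}{\int W'(z|\phi(\theta))\,d\theta},\qquad I'=E\,\imath(\phi(U),Z),$$
where $Z$ is still the output of $W$. Consider also the sums
$$\sum_zW(z|s)\sqrt{W'(z|s')/W'(z|s)}. \tag{16}$$
Such a sum equals $1$ if the rows of $W$ at $s$ and $s'$ agree. Otherwise it tends to $\sum_z\sqrt{W(z|s)W(z|s')}<1$ as $\zeta\to0$. Also $I'\to I$. Fix $\zeta>0$ and $\beta\in(0,1)$ so that $I'>h$ and (16) is at most $\beta$ for distinct rows. The function $\imath$ is bounded.

Take $c_*,\eta_0,L_0$ from Theorem 5 and set $\varepsilon=c_*/4$. The *cost* of an input block $s$ against an output block $z$ is
$$\Xi(s,z)=\Big|\sum_{k<L}\imath(s_k,z_k)-I'L\Big|.$$
Fix $L\ge L_0$ so large that its mean, for independent uniform phases and the channel $W$, is at most $\varepsilon L/4$. Define
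$$\kappa(s,s')=\sum_zW^{\otimes L}(z|s)\,e^{-\Xi(s,z)-\Xi(s',z)}.$$
The exponential is at most $\prod_k\sqrt{W'(z_k|s_k')/W'(z_k|s_k)}$. With (H3), this gives the first bound in (5). It is also at most $\exp\big(\sum_k\imath(s_k',z_k)-I'L\big)$, which gives the second.

Let $\mathcal N$ be the discontinuity set of $\phi$. An $(\eta,T)$-regular trajectory has at most $c_\phi\sqrt\eta\,T$ phases $CA^kx$ within distance $\sqrt\eta$ of $\mathcal N$. This follows by testing against the function $\max\{0,2\sqrt\eta-\mathrm{dist}(\cdot,\mathcal N)\}$.

Fix $\eta\le\eta_0/2$ so small that changing $(c_\phi+1)\sqrt\eta\,T$ inputs, or that many outputs, changes the total cost of $T/L$ blocks by at most $\varepsilon T/2$. Finally let
$$\Delta\ge\Delta_0:=(2m\bar\sigma^2\eta^{-3/2})^{1/2}.$$

**Step 2: the estimator.** Let $k$ and $T\le k$ be multiples of $L$. A candidate $\xi'$ *passes window $T$* if two conditions hold:

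- $A^{k-T}\xi'$ is $(\eta,T)$-regular;
- the total block cost of the symbols $\phi(CA^j\xi')$ against the outputs $z_j$, for $k-T\le j<k$, is at most $\varepsilon T$.

Its *depth* is the largest $T$ that it fails, or $0$ if there is none. Let $\hat\xi$ be a candidate of least depth in the ball $|\xi'|\le k$. Keep it until the next multiple of $L$. Estimate the unstable state at time $j$ by $\Delta A^j\hat\xi$, and the stable state by $0$.

**Step 3: one window.** Let $\mathcal E_T$ be the event that $\xi$ fails window $T$, or that some $\xi'$ with
$$1\le|A^{k-T}(\xi'-\xi)|\le T^2/2$$
passes it. We show that $P(\mathcal E_T)$ is exponentially small in $T$, uniformly in $k$.

The covariance of $x=A^{k-T}\xi$ is at least a fixed multiple of the identity. So $x$ is distributed as the sum of a fixed isotropic Gaussian vector and an independent vector. Consequently, for $f\ge0$,
$$Ef(x)\le c\sup_{\mathcal B}\int_{\mathcal B}f, \tag{17}$$
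with the supremum over unit balls.

Let $z_j^\circ$ be the channel output for the noiseless input $\phi(CA^j\xi)$, generated with the same channel randomness as $z_j$. The two outputs agree whenever the inputs do. Each of the following events fails with exponentially small probability.

1. *The point $x$ is $(\eta,T)$-regular.* This follows from Corollary 3 and (17).
2. *The cost of $\xi$ against $z^\circ$ in the window is at most $\varepsilon T/2$.* Apply Corollary 3 and (17) to the conditional mean cost of a block. Then apply Hoeffding's inequality given $\xi$.
3. *The sum of $|e_j|^2$ over the window is at most $2m\bar\sigma^2T$.* This is a chi-square tail bound.

Assume all three. By the third event, $|e_j|/\Delta>\sqrt\eta$ for at most $\sqrt\eta\,T$ indices. So $z$ and $z^\circ$ differ in at most $(c_\phi+1)\sqrt\eta\,T$ places, and $\xi$ passes.

Suppose that some $\xi'$ as above also passes. Consider the ellipsoid
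$$\{x':|A^T(x'-A^{k-T}\xi')|\le1\},$$
whose volume is $c\,e^{-hT}$. The phases of any such $x'$ differ from those of $\xi'$ in the window by a bounded amount in total. For large $T$, the pair $(x,x')$ is therefore $(\eta_0,T)$-admissible. Moreover, at most $(c_\phi+1)\sqrt\eta\,T$ symbols of $x'$ differ from those of $\xi'$. So the cost of $x'$ against $z^\circ$ is at most $2\varepsilon T$.

Writing $z^\circ_{(i)}$ for the blocks of $z^\circ$ in the window, we conclude that
$$1\le c\,e^{(h+3\varepsilon)T}\int\prod_ie^{-\Xi(\phi(O\Lambda^ix),\,z^\circ_{(i)})-\Xi(\phi(O\Lambda^ix'),\,z^\circ_{(i)})}\,dx'.$$
The integral is over those $x'$ for which $(x,x')$ is admissible. Averaging over $z^\circ$ given $\xi$ turns the product into a product of values of $\kappa$. By (17) and Theorem 5, the mean of the right side is at most $c\,e^{(3\varepsilon-c_*)T}=c\,e^{-\varepsilon T}$. Markov's inequality completes the step.

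**Step 4: conclusion.** Let $T_0\le k$ be a large multiple of $L$. Suppose that $|\xi|\le k$ and that no $\mathcal E_T$ with $T_0\le T\le k$ occurs. This fails with probability exponentially small in $T_0$. Then $\xi$ has depth less than $T_0$, so $\hat\xi$ passes all these windows.

Put $u_T=|A^{k-T}(\hat\xi-\xi)|$. For these windows, $u_T$ does not lie in $[1,T^2/2]$. Since $u_k\le2k$, we get $u_k<1$. If $u_T<1$ and $T>T_0$, then $u_{T-L}\le\|A\|^L\le T_0^2/2$, and so $u_{T-L}<1$. Hence $|A^k(\hat\xi-\xi)|\le\|A\|^{T_0}$.

If $T_0>k$, then $|A^k(\hat\xi-\xi)|\le\|A\|^{T_0}(T_0+|\xi|)$. In both cases,
$$P\big(|A^k(\hat\xi-\xi)|>2T_0\|A\|^{T_0}\big)$$
is exponentially small in $T_0$, uniformly in $k$. This is a power-law tail. Times between multiples of $L$ cost a bounded factor, and the remaining terms of the state error are Gaussian with bounded covariance by (2). ∎

*Proof of Theorem 2(b).* We first use only (H1) and (H2). Suppose the error is bounded in probability. By (2), there are functions $\hat\xi_k$ of $z_0,\dots,z_{k-1}$ such that $A^k(\xi-\hat\xi_k)$ is bounded in probability.

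Given $\varepsilon>0$, choose $t$ so that $|A^k(\xi-\hat\xi_k)|\le t$ has probability at least $1-\varepsilon$ for all $k$. If $\xi$ were independent of the outputs, this event would have probability at most $c\,e^{-hk}$, because $\xi$ has a bounded density. The data processing inequality for relative entropy gives $I(\xi;z_0,\dots,z_{k-1})\ge(1-\varepsilon)hk-O(1)$. Thus
$$h\le\liminf_k\frac1kI(\xi;z_0,\dots,z_{k-1})\le\liminf_k\frac1k\sum_{j<k}I(s_j;z_j). \tag{18}$$
The second inequality holds for a memoryless channel with any encoder, with or without feedback.

By (N1), $PC\ne0$ for every nonzero integer row vector $P$. Otherwise the tuples in $\{0,P\}^T$ would give $2^T$ relations. So the Gaussian variable $Py_j$ has variance tending to infinity. Hence $y_j/\Delta$ converges in law to the uniform distribution on $\mathbb T^m$, and $I(s_j;z_j)\to I$. Now (18) gives $h\le I$. ∎

*Proof of Corollaries 1 and 2.* Suppose the circle is divided into at least three arcs. A nontrivial rotation cannot map each arc to itself. Neither can a reflection, since it would fix at least three midpoints. So (H3) holds in Corollary 2, and there $I=\sum_ip_i\log M_i$.

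For Corollary 1, relabel so that $\mathcal C_1>0$; if all capacities vanish, the first claim is empty. Choose each $\phi_i$ to produce a capacity-achieving input distribution. On the first link, merge letters with equal rows, which leaves at least two letters. If three or more remain, give each one arc. If two remain, use four alternating arcs of distinct lengths. In both cases a symmetry must preserve every arc, so (H3) holds, and $I=\sum_i\mathcal C_i$. Theorems 1 and 2 give the first claim. The second follows from (18), since $I(s_j;z_j)\le\sum_i\mathcal C_i$. ∎

## VI. Systems with Algebraic Eigenvalues

An integer relation among the outputs makes part of the transmitted data redundant. For a Pisot number the loss is total.

*Proof of Theorem 3(a).* By (2), $\sum_jP_jy_{k+j}=\sum_jP_je_{k+j}$, which has bounded variance. Modulo one, $s_k/M$ is within $1/M$ of $y_k/\Delta$. Hence
$$\Big\|\sum_jP_js_{k+j}/M\Big\|\le\frac18+\frac1\Delta\Big|\sum_jP_je_{k+j}\Big|.$$
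For large $\Delta$ and all $k$, this gives $E\cos\big(2\pi\sum_jP_js_{k+j}/M\big)\ge1/2$.

For independent uniform symbols the same mean is $0$, because $0<|P_j|<M$ for some $j$. So the two laws are at $L^1$ distance at least $1/2$. By Pinsker's inequality, the entropy of $(s_k,\dots,s_{k+l})$ is at most $(l+1)\log M-1/8$.

All $l+1$ symbols arrive with probability $p^{l+1}$. Each block of $l+1$ channel uses therefore carries mutual information at most $(l+1)p\log M-p^{l+1}/8$. Sum over blocks and apply the first inequality of (18). ∎

*Proof of Theorem 3(b).* The sum of the $k$th powers of all conjugates of $A$ is an integer $N_k$. So $A^k=N_k+\epsilon_k$, with $\epsilon_k$ exponentially small.

Replace $x_0$ by $x_0+\Delta$ and $v_k$ by $v_k-\Delta\epsilon_k$. This moves $y_k$ by $\Delta N_k$, so every symbol and every estimate is unchanged. It moves $x_k$ by $\Delta A^k$. Since $\sum_k\epsilon_k^2<\infty$, the Cameron–Martin theorem shows that the shifted Gaussian law is equivalent to the original one.

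If the error were bounded in probability, then $(x_k-\hat x_k)/A^k$ would tend to $0$ in probability under the original law, and hence under both laws. But under the shifted law it would tend to $\Delta$. This is a contradiction. ∎

## VII. Conclusions and Future Work

For almost every unstable linear Gaussian system with nonsingular initial covariance, fixed periodic quantizers of large period keep the estimation error bounded in probability over independent memoryless links whenever the total capacity exceeds $h$. The optimality of uncoded transmission found in [1] thus persists at finite capacity, in this sense of boundedness.

Several questions remain open. The proof gives a positive tail exponent but not its best value, and it does not decide the case $I=h$. The estimator is an exhaustive search. Finally, we do not exhibit an explicit non-degenerate system, and it would be interesting to know whether every scalar plant with a transcendental unstable eigenvalue attains the Shannon limit.
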